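\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\eps}{\epsilon}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{\Large\bf On the actual size of rounding errors in one-step methods and in the three-term recurrence for Chebyshev polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rounding error accumulated in $N$ steps of a one-step method for a differential equation on a fixed interval is at most of order $N\eps$, where $\eps$ is machine precision. The statistical theory predicts $\sqrt N\eps$. This paper analyzes binary rounding to nearest itself, with no random data and no statistical hypothesis. If the second and third derivatives of the components of a smooth solution have only simple zeros, the error is $O(\eps^{2/3}+(N\eps)^{3/2})$ as long as $N\eps$ is small. Both terms are attained when such zeros exist and are in general position. The largest error for $N\le\eps^{-1/2}$ then has the exact order $\eps^{2/3}$. For every analytic solution with no polynomial component, the bound $N\eps$ is too large by a power of $N$ whenever $N$ is of order $\eps^{-a}$, $0<a<1$. For the three-term recurrence for $T_N(x)$ we obtain similar improvements near $x=\pm1$, and an asymptotic formula for the error in a range very close to $x=1$.
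\end{abstract}

\section{Introduction}
The Chebyshev polynomials of the first kind are usually computed from
\begin{equation}\label{rec}
T_0(x)=1,\quad T_1(x)=x,\quad T_{n+1}(x)=2xT_n(x)-T_{n-1}(x).
\end{equation}
Smoktunowicz, Smoktunowicz and Pawelec \cite{ssp} proved that, to first order in the machine precision $\eps$, the error in $T_N(x)$ is at most $\frac32N(N-1)\eps$ on $[-1,1]$. They deduced that (\ref{rec}) is backward stable. Their argument also gives the bound $O(N\eps/\sqrt{1-x^2})$, so the difficult points are those near $\pm1$. For $x=\cos\theta$ near $1$, the recurrence is St\"ormer's scheme for $y''=-y$ with a step close to $\theta$. Its accuracy is therefore a case of an old question: how do rounding errors accumulate in the numerical solution of differential equations?

There are two traditional answers (see \cite{henrici}). Adding the moduli of the local errors gives the bound $O(N\eps)$ for $N$ steps of a one-step method. Treating these errors as independent random variables gives $\sqrt N\eps$ (see also \cite{brouwer}, \cite{hm}). The first answer ignores cancellation, and the second assumes it. We prove that cancellation takes place in each individual computation, and for a large class of problems we find the exact order of the error. It differs from both answers.

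We work with the following arithmetic, in which there is no overflow or underflow.

\begin{definition}
Let $\eps=2^{1-p}$, where $p\ge2$ is an integer. A binade is an interval $\pm[\omega,2\omega]$, where $\omega$ is an integer power of $2$. Its spacing is $\tau=\omega\eps$. The floating point numbers are $0$ and, in each binade, the integer multiples of its spacing. By $\fl(t)$ we denote a floating point number nearest to $t$. Ties may be broken in any way.
\end{definition}

Two algorithms will be studied. A tilde marks computed quantities, and $\|\cdot\|$ is the maximum norm.

\begin{itemize}
\item {\bf Algorithm I (One-step method)}\\
Let $y:[0,1]\to\mathbb R^d$ solve $y'=f(t,y)$, $y(0)=y_0$. Put $h=1/N$, $t_n=nh$ and
\[
y_{n+1}=y_n+h\Phi(t_n,y_n,h),
\]
where $\Phi$ is of class $C^\infty$ near the curve $(t,y(t),0)$ and $\Phi(t,y,0)=f(t,y)$. The computed values satisfy $\tilde y_0=\fl(y_0)$ and, for a constant $K$,
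\begin{equation}\label{step}
\tilde y_{n+1}=\fl(\tilde y_n+\tilde d_n),\qquad
\|\tilde d_n-h\Phi(t_n,\tilde y_n,h)\|\le Kh\eps .
\end{equation}
The accumulated rounding error is $E_N=\max_{n\le N}\|\tilde y_n-y_n\|$.

\item {\bf Algorithm II (Three-term recurrence)}\\
For a floating point number $x$, let $\tilde T_0=1$, $\tilde T_1=x$ and
\[
\tilde T_{n+1}=\fl\bigl(\fl(2x\tilde T_n)-\tilde T_{n-1}\bigr).
\]
\end{itemize}

Condition (\ref{step}) says that the increment is found to working accuracy and is then added without compensation. It covers the usual implementations of Runge--Kutta methods, provided that $t_n$, $f$ and the stages are evaluated with errors $O(\eps)$. The errors made inside $\tilde d_n$ may otherwise be arbitrary.

Our main result concerns Algorithm I with $N$ large and $N\eps$ small. If $z''$ and $z'''$ have only simple zeros for every component $z$ of $y$, then
\begin{equation}\label{main}
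E_N\le C\bigl(\eps^{2/3}+(N\eps)^{3/2}\bigr).
\end{equation}
Thus, up to $N=\eps^{-5/9}$, no more than about a third of the digits are lost to rounding. If in addition some $z'''$ vanishes at a point of $[0,1)$ where $z\ne0$, the largest error for $N\le\eps^{-1/2}$ has the exact order $\eps^{2/3}$. The two traditional theories give $\eps^{1/2}$ and $\eps^{3/4}$. The second term of (\ref{main}) is attained if some $z''$ vanishes at a point of $[0,1)$ where $zz'\ne0$. The best accuracy of Euler's method is then of order $\eps^{3/5}$, in place of the familiar $\eps^{1/2}$.

Several earlier works are close to ours. Voevodin and Vladimirov proved that rounding errors in nonresonant linear iterations become independent when the initial point is random, the number of steps is fixed and the grid is refined (see \cite{vlad}). Long runs of errors of one sign were observed by Huskey and explained by Hartree \cite{huskey}; a recent heuristic discussion is in \cite{barad}. Such runs are the mechanism behind our lower bounds. Hrycak and Schmutzhard \cite{hs} showed that very near $\pm1$ the values computed from (\ref{rec}) lie on the tangent to $T_N$, and derived upper and lower error bounds from this.

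For a quadrature $y'=f(t)$ in fixed point arithmetic, the accumulated error is the remainder in a lattice point problem. This connection is known (see Huxley \cite{huxley}). The exponent $2/3$ comes from van der Corput's estimate of that remainder, and the effect of flat points with rational slope is also classical \cite{cdv}. In Algorithms I and II, however, each number to be rounded depends on all the earlier errors, and the grid depends on the computed solution. We remove both dependences by using the monotonicity of rounding.

Section 2 collects the tools. In Section 3 we estimate certain sums $D(\phi)$ by the classical methods. Section 4 contains the error analysis: upper and lower bounds for Algorithm I, followed by upper bounds and an asymptotic formula for Algorithm II. Section 5 gives examples and describes the cases that remain open.

\section{Preliminaries}
We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constants never depend on $N$ or $\eps$.

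We have $|\fl(t)-t|\le\eps\min(|t|,|\fl(t)|)$. Let $w$ be a floating point number. Then $t\ge w$ implies $\fl(t)\ge w$, and $t\le w$ implies $\fl(t)\le w$. If $w$ and $w+v$ lie in the same binade, with spacing $\tau$, then
\begin{equation}\label{grid}
\fl(w+v)=w+\tau\nu,\qquad \nu\ \mbox{an integer nearest to } v/\tau .
\end{equation}

Let $\psi(t)=t-\lfloor t\rfloor-\frac12$. For a real function $\phi$ on a bounded interval $J$ put
\[
D(\phi)=\sup_{s,\,I}\Bigl|\sum_{n\in I}\psi(\phi(n)+s)\Bigr|,
\]
where $s\in\mathbb R$ and $I$ is a set of consecutive integers in $J$. If $J$ is divided into intervals, $D(\phi)$ is at most the sum of the corresponding quantities for the parts.

The inequalities of Erd\H os--Tur\'an and Koksma \cite[Chapter 2]{kn} give, for $H\ge1$,
\begin{equation}\label{et}
\sum_{n\in I}\psi(\phi(n)+s)\lesssim\frac{|I|}{H}+\sum_{1\le k\le H}\frac1k\Bigl|\sum_{n\in I}e^{2\pi ik\phi(n)}\Bigr| .
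\end{equation}
Suppose that $J$ has length at most $\ell$, where $\ell\ge1$, that $\phi\in C^q(J)$ with $q\ge2$, and that $|\phi^{(q)}|\asymp\lambda$ on $J$. Van der Corput's derivative tests \cite[Theorems 5.9, 5.11, 5.13]{titch} imply
\begin{equation}\label{vdc}
\sum_{n\in I}e^{2\pi i\phi(n)}\lesssim \ell\lambda^{\gamma}+\ell(\ell^2\lambda)^{-\gamma},\qquad \gamma=\frac1{2^q-2}.
\end{equation}
For $q=2$ we obtain
\begin{equation}\label{second}
D(\phi)\lesssim \ell\lambda^{1/3}+\lambda^{-1/2}\qquad\mbox{if } |\phi''|\asymp\lambda .
\end{equation}
This is trivial for $\lambda\ge1$. For $\lambda<1$ it follows from (\ref{et}) and (\ref{vdc}) with $H=\lambda^{-1/3}$.

The next lemma allows the numbers being rounded to be perturbed in an unknown way.

\begin{lemma}\label{sand}
For $n\in I$ let $|v_n-\phi(n)|\le\sigma$, and let $\nu_n$ be an integer nearest to $v_n$. Then
\[
\Bigl|\sum_{n\in I}(\nu_n-\phi(n))\Bigr|\le\sigma|I|+D(\phi).
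\]
\end{lemma}

\begin{proof}
For every $\sigma'>\sigma$ we have
\[
\lfloor\phi(n)-\sigma'+\tfrac12\rfloor\le\nu_n\le\lfloor\phi(n)+\sigma'+\tfrac12\rfloor .
\]
The two bounds equal $\phi(n)\pm\sigma'-\psi(\phi(n)\pm\sigma'+\frac12)$. Sum over $I$ and let $\sigma'\to\sigma$.
\end{proof}

\section{Upper bounds for $D(\phi)$}
Fix a constant $B\ge1$. For $1\le r<m$, let $\G(r,m)$ be the class of smooth functions $g$, defined on an interval of length at most $B$, such that at every point
\[
\max_{1\le j\le m+1}|g^{(j)}|\le B,\qquad \max_{r\le j\le m}|g^{(j)}|\ge1/B .
\]
The constants in this section depend only on $B$, $r$ and $m$.

The domain of $g\in\G(r,m)$ splits into $O(1)$ intervals, on each of which $|g^{(j)}|\asymp1$ for a single $j\in[r,m]$. By Rolle's theorem, $g$ takes each value $O(1)$ times. We also need a finer division.

\begin{lemma}\label{split}
Let $g\in\G(r,m)$, $1\le q\le r$ and $0<\eta\le1$. The domain of $g$ can be divided into $O(1)$ intervals of total length $O(\eta^{1/(m-q)})$ and, for each $\delta\in\{1,\frac12,\frac14,\ldots\}$ with $\delta\ge\eta$, another $O(1)$ intervals on which $|g^{(q)}|\asymp\delta$.
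\end{lemma}

\begin{proof}
Consider an interval on which $|g^{(j)}|\asymp1$. If $j=q$, we assign it to $\delta=1$. If $j>q$, we cut it at the points where $|g^{(q)}|=\delta/2$. By Rolle's theorem there are $O(1)$ such points for each $\delta$. It remains to bound the measure $\ell$ of the set where $|g^{(q)}|\le\eta$. This set contains $j-q+1$ points at mutual distances $\gtrsim\ell$. The divided difference of $g^{(q)}$ at these points gives $1\lesssim\eta\,\ell^{-(j-q)}$, so $\ell\lesssim\eta^{1/(m-q)}$.
\end{proof}

\begin{theorem}\label{disc}
Let $N,F\ge1$ be real numbers and let $\phi(t)=Fg(t/N)$.
\begin{description}
\item[(i)] If $g\in\G(2,m)$, then $D(\phi)\lesssim(NF)^{1/3}+NF^{-1/m}$.
\item[(ii)] If $g\in\G(1,2)\cap\G(2,3)$, then $D(\phi)\lesssim(NF)^{1/3}+NF^{-1/2}$.
\item[(iii)] If $A\ge1$ is an integer, $g\in\G(A+1,m)$ and $F\le N^A$, then
$D(\phi)\lesssim N\min(N,F)^{-c}$, where $c\in(0,\frac12]$ depends only on $A$ and $m$.
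\end{description}
\end{theorem}

\begin{proof}
We begin with {\bf (i)}. Apply Lemma \ref{split} with $q=2$ and $\eta=F^{-(m-2)/m}$. The short intervals contribute $O(1+NF^{-1/m})$. By (\ref{second}), an interval on which $|g''|\asymp\delta$ contributes
\[
O\bigl((\delta NF)^{1/3}+N(\delta F)^{-1/2}\bigr).
\]
Since $\eta F=F^{2/m}$, summation over $\delta\ge\eta$ proves (i).

\medskip
In case {\bf (ii)} we may assume that $F<N$, since otherwise (i) with $m=3$ suffices. Intervals on which $|g''|\asymp1$ are covered by (\ref{second}). So let $|g'|\asymp1$, and let $G$ be the inverse function of $g$. The formulas
\[
G''\circ g=-g''/g'^3,\qquad G'''\circ g=(3g''^2-g'g''')/g'^5
\]
show that $G\in\G(2,3)$, with a larger constant $B$.

Fix $s$, and let $a$ and $b$ be the first and last elements of $I$. The function $\psi(\phi(t)+s)$ has unit jumps at the points $x_\nu=NG((\nu-s)/F)$ with integer $\nu$. Our sum is right-continuous in $s$, so we may assume that no $x_\nu$ is an integer. Euler's summation formula gives
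\[
\sum_{n\in I}\psi(\phi(n)+s)=\int_a^b\psi(\phi(t)+s)\,dt+\int_a^b\psi(t)\phi'(t)\,dt\mp\!\!\sum_{a<x_\nu<b}\!\!\psi(x_\nu)+O(1).
\]
The function $\psi$ has a bounded primitive. Integration by parts, after the substitution $v=\phi(t)$ in the first integral, shows that the two integrals are $O(N/F)$ and $O(F/N)$. To the last sum we apply (i), with a translate of $G$ in place of $g$ and with $N$ and $F$ interchanged. It is $O((NF)^{1/3}+FN^{-1/3})=O((NF)^{1/3})$. This proves (ii).

\medskip
In case {\bf (iii)} put $P=\min(N,F)$, and let $q\ge2$ be the least integer with $F\le N^{q-1/2}$. Then $q\le A+1$ and
\[
FN^{-q}\le P^{-1/2},\qquad FN^{2-q}\ge P^{1/2}.
\]
Use Lemma \ref{split} with $\eta=P^{-1/4}$, and (\ref{et}) with $H=P^{1/4}$. On an interval where $|g^{(q)}|\asymp\delta$, inequality (\ref{vdc}) applies to $k\phi$ with $\lambda=k\delta FN^{-q}$. Here $\lambda\le P^{-1/4}$ and $N^2\lambda\ge P^{1/4}$, so each exponential sum is $O(NP^{-\gamma/4})$. Hence
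\[
D(\phi)\lesssim NP^{-\gamma/4}\log^2(2P)+NP^{-1/(4m)},
\]
which gives (iii).
\end{proof}

\section{Error analysis}
\subsection{Error analysis of Algorithm I}
In this subsection the constants may depend on $\Phi$, $y$, $K$ and on the integers $m$, $A$ below. We call $N$ \emph{admissible} if
\[
N_0\le N\le\frac1{N_0\eps},
\]
where $N_0$ is a sufficiently large constant. For such $N$ the usual induction shows that $y_n$ and $\tilde y_n$ stay near the solution, and that $E_N\lesssim N\eps$. The letter $z$ denotes a component of $y$, and $z_n$, $\tilde z_n$ are the same components of $y_n$, $\tilde y_n$.

\begin{theorem}\label{upper}
Let $N$ be admissible.
\begin{description}
\item[(i)] Let $m\ge3$. If for every component $z$ all zeros of $z'''$ in $[0,1]$ have multiplicity at most $m-2$, then
\[
E_N\lesssim\eps^{2/3}+(N\eps)^{1+1/m}.
\]
\item[(ii)] If for every component $z$ all zeros of $z''$ and of $z'''$ in $[0,1]$ are simple, then
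\[
E_N\lesssim\eps^{2/3}+(N\eps)^{3/2}.
\]
\item[(iii)] If $y$ is analytic on $[0,1]$ and no component is a polynomial, then for every integer $A\ge1$ there is $c>0$ such that
\[
E_N\lesssim N\eps\,\bigl(N^{-c}+(N\eps)^c\bigr)\qquad\mbox{for } N\ge\eps^{-1/A}.
\]
\end{description}
In each case the same constants serve for all initial values in a neighbourhood of $y_0$.
\end{theorem}

\begin{proof}
In cases (i) and (ii) the bound $E_N\lesssim N\eps$ suffices for $N\le\eps^{-1/3}$. Taking $A=3$ in these cases, we may always assume that $h^A\le\eps$.

By Gragg's expansion of the global error \cite[Theorem II.8.1]{hnw}, there are smooth functions $v_1,\ldots,v_A$ on $[0,1]$ such that
\[
y_n=Y(t_n)+O(h^{A+1}),\qquad Y=y+hv_1+\cdots+h^Av_A .
\]
Fix a component $z$. Let $g(t)$ be the corresponding component of $\Phi(t,Y(t),h)$, and let $\tilde b_n$ be that of $\tilde d_n$. Then $g=z'+O(h)$ together with any fixed number of derivatives. With $b_n=hg(t_n)$ we have
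\begin{equation}\label{inc}
z_{n+1}-z_n=b_n+O(h\eps),\qquad
\tilde b_n=b_n+O\bigl(h(\|\tilde y_n-y_n\|+\eps)\bigr).
\end{equation}

In case (i) we have $g\in\G(2,m)$, and in case (ii) we have $g\in\G(1,2)\cap\G(2,3)$. In case (iii), at each point some derivative of $z$ of order at least $A+2$ is nonzero, so by compactness $g\in\G(A+1,m)$ for some $m$. These statements hold with a constant $B$ independent of $h$, and they persist for nearby initial values.

Let $R\ge1$ be a constant bound for $\|\tilde y_n\|$. For each spacing $\tau\le R\eps$ put $\phi_\tau(t)=(h/\tau)g(t/N)$, $0\le t\le N$, and let
\[
W=\sum_z\sum_{\tau\le R\eps}\tau\,\bigl(1+D(\phi_\tau)\bigr).
\]
We claim that, if $|\tilde b_n-b_n|\le\sigma$ for $l\le n<k$, then
\begin{equation}\label{transfer}
\sum_{l\le n<k}(\tilde z_{n+1}-\tilde z_n-b_n)\lesssim(k-l)\sigma+W .
\end{equation}

Since $g$ takes each value $O(1)$ times, the range of summation splits into $O(1)$ runs of consecutive indices, on each of which $|b_n|\le\sigma$, or $b_n>\sigma$, or $b_n<-\sigma$. Consider a run of the first kind. As $\tilde z_n$ is itself a floating point number, the error in rounding $\tilde z_n+\tilde b_n$ is at most $|\tilde b_n|\le2\sigma$. So each term of (\ref{transfer}) is at most $3\sigma$ in modulus.

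On a run of the second kind $\tilde b_n>0$, so $\tilde z_n$ is nondecreasing. Partition $\mathbb R$ into classes: the set $\{0\}$, and the binades with their right endpoints removed. Call a step exceptional if $\tilde z_n$ and $\tilde z_{n+1}$ lie in different classes. Its term in (\ref{transfer}) is at most $\sigma+\eps|\tilde z_{n+1}|$ in modulus. Each class is entered at most once, so the numbers $\eps|\tilde z_{n+1}|$ over all exceptional steps add up to $O(\eps)$.

The remaining steps in a given binade form a set $I$ of consecutive indices. For these steps $\tilde z_n+\tilde b_n$ also lies in the binade. By (\ref{grid}), $\tilde z_{n+1}-\tilde z_n=\tau\nu_n$, where $\nu_n$ is an integer nearest to $\tilde b_n/\tau$. Lemma \ref{sand} bounds their contribution by $\sigma|I|+\tau D(\phi_\tau)$. Each spacing belongs to two binades, and runs of the third kind are symmetric. This proves (\ref{transfer}).

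Now let $\mathcal E_k=\max_{n\le k}\|\tilde y_n-y_n\|$. From (\ref{inc}), (\ref{transfer}) and $W\ge\eps$ we get
\[
\mathcal E_k\le\mathcal E_l+C(k-l)h\,\mathcal E_k+CW,\qquad l<k .
\]
If $C(k-l)h\le\frac12$, then $\mathcal E_k\le2\mathcal E_l+2CW$. A bounded number of such stages covers $[0,N]$, and $\mathcal E_0\lesssim\eps$. Therefore
\begin{equation}\label{EW}
E_N\lesssim W .
\end{equation}

It remains to apply Theorem \ref{disc} with $F=h/\tau$, which is at least $1$ for admissible $N$. In case (i) it gives
\[
\tau D(\phi_\tau)\lesssim\tau^{2/3}+(N\tau)^{1+1/m},
\]
and in case (ii) it gives $\tau D(\phi_\tau)\lesssim\tau^{2/3}+(N\tau)^{3/2}$. The sums over $\tau$ are geometric series, so (i) and (ii) follow.

In case (iii), the spacings $\tau<h\eps$ contribute $O(\eps)$ to $W$, because $D(\phi_\tau)\le N+1$. For the other spacings $F\le1/\eps\le N^A$, so $\tau D(\phi_\tau)\lesssim N\tau(N^{-c}+(N\tau)^c)$. Summing over $\tau$ completes the proof.
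\end{proof}

The following lower bounds hold for every method of the above form and every computation satisfying (\ref{step}).

\begin{theorem}\label{lower}
Let $z$ be a component of $y$, and let $t_*\in[0,1)$ be a point with $z(t_*)\ne0$.
\begin{description}
\item[(i)] Suppose that $z'''$ has a zero of multiplicity $m-2\ge1$ at $t_*$, and that $z'(t_*)$ and $z''(t_*)$ are not both zero. Then for every sufficiently small $\eps$ there is an admissible $N\le\eps^{-1/2}$ with $E_N\gtrsim\eps^{(m+1)/(2m)}$.
\item[(ii)] Suppose that $z''$ has a simple zero at $t_*$ and that $z'(t_*)\ne0$. Then $E_N\gtrsim(N\eps)^{3/2}$ for every admissible $N\ge\eps^{-1/2}$.
\end{description}
\end{theorem}

\begin{proof}
In case (ii) put $m=2$. For small $\delta>0$ the value $z(t_*+\delta)$ lies in a fixed binade $\B$, with spacing $\tau=\omega\eps$. Its distance from the endpoints of $\B$ is $\gtrsim\delta^2$ in case (i) and $\gtrsim\delta$ in case (ii).

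Put $b=z''(t_*)$ and $F=h/\tau$. If $b\ne0$, we are in case (i). We then fix an integer $j$ with $j\omega/b\ge1$ and choose $N=\lfloor(b/(j\tau))^{1/2}\rfloor$. If $b=0$, we put $j=0$, and in case (i) we choose $N=\lfloor\eps^{-1/2}\rfloor$. In all cases $F$ is large and
\begin{equation}\label{reson}
F\asymp\frac1{N\eps},\qquad F\lesssim N,\qquad hFb=j+O(h).
\end{equation}
In case (i) we also have $N\asymp\eps^{-1/2}$. So it suffices to prove that
\[
E_N\gtrsim\tau NF^{-1/m}=F^{-1-1/m},
\]
and we may suppose that $E_N\le F^{-1-1/m}$.

Define $g$ as in the proof of Theorem \ref{upper}, with $A=3$, so that (\ref{inc}) holds. Let $a=z^{(m+1)}(t_*)/m!$. Then $a\ne0$ and
\[
g(t_*+\delta)=g(t_*)+b\delta+a\delta^m+O(\delta^{m+1}+h\delta).
\]
Choose $V>1$ with $|a|(V^m-1)=2$, and consider the indices $n$ for which $t_n=t_*+vF^{-1/m}$ with $1\le v\le V$. By (\ref{reson}), the numbers $\phi(n)=Fg(t_n)$ satisfy
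\[
\phi(n)=s+jn+av^m+O(F^{-1/m}),
\]
where $s$ does not depend on $n$.

Whatever $s$ is, the fractional part of $s+av^m$ lies in $[\frac3{16},\frac5{16}]$ on a subinterval of $[1,V]$ of length $\gtrsim1$. Hence there is a set $I$ of consecutive indices, with $|I|\gtrsim NF^{-1/m}$, on which the fractional part of $\phi(n)$ lies in $[\frac18,\frac38]$.

For $n\in I$ the numbers $\tilde z_n$ and $\tilde z_n+\tilde b_n$ differ from $z(t_n)$ by $O(h+E_N)=O(1/F)$. The distance from $z(t_n)$ to the endpoints of $\B$ is $\gtrsim F^{-2/3}$ in both cases. So both numbers lie in $\B$. By (\ref{inc}),
\[
\tilde b_n/\tau=\phi(n)+O(F^{-1/m}+h),
\]
and the integer nearest to $\tilde b_n/\tau$ is therefore $\lfloor\phi(n)\rfloor$. From (\ref{grid}) and (\ref{inc}) we conclude that
\begin{equation}\label{run}
(\tilde z_{n+1}-z_{n+1})-(\tilde z_n-z_n)\le-\frac\tau8+O(h\eps)\le-\frac\tau9,\qquad n\in I .
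\end{equation}
Summing over $I$ gives $2E_N\ge\tau|I|/9$, as required.
\end{proof}

Together, the two theorems give exact orders.

\begin{corollary}\label{exact}
Let $\eps$ be sufficiently small, and let $N$ range over the admissible values.
\begin{description}
\item[(i)] If the hypotheses of Theorems \ref{upper}(i) and \ref{lower}(i) hold with the same $m$, then
\[
\max_{N\le\eps^{-1/2}}E_N\asymp\eps^{(m+1)/(2m)} .
\]
For simple zeros $m=3$, and this order is $\eps^{2/3}$.
\item[(ii)] If the hypotheses of Theorems \ref{upper}(ii) and \ref{lower}(ii) hold, then $E_N\asymp(N\eps)^{3/2}$ for all $N\ge\eps^{-5/9}$.
\item[(iii)] Under the hypotheses of (ii), Euler's method satisfies
\[
\min_N\ \max_{n\le N}\|\tilde y_n-y(t_n)\|\asymp\eps^{3/5}.
\]
\end{description}
\end{corollary}

\begin{proof}
Parts (i) and (ii) are immediate. For Euler's method $y_n-y(t_n)=hv_1(t_n)+O(h^2)$, where $v_1'=f_yv_1-y''/2$. Since $y''\not\equiv0$, we have $v_1\not\equiv0$, so the truncation error has the exact order $h$. The choice $N\asymp\eps^{-3/5}$ in Theorem \ref{upper}(ii) gives the upper bound in (iii).

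For the lower bound let $c_1>0$ be a small constant. If $N\le c_1\eps^{-3/5}$, Theorem \ref{upper}(ii) shows that $E_N$ is less than half the truncation error. The total error is then $\gtrsim h\gtrsim\eps^{3/5}$.

Let $N>c_1\eps^{-3/5}$, and use the notation of the proof of Theorem \ref{lower}(ii). There the bound $E_N\le F^{-3/2}$ was needed only up to a constant factor, and in this form it follows from part (ii). So (\ref{run}) holds. In one step the truncation error changes by $O(h^2)=o(\eps)$. Hence $\tilde z_n-z(t_n)$ decreases by at least $\tau/10$ at each step of $I$, and the total error is $\gtrsim(N\eps)^{3/2}\gtrsim\eps^{3/5}$.
\end{proof}

\subsection{Error analysis of Algorithm II}
Let $\theta=\arccos|x|$. For the three-term recurrence the classical bound is $O(N\eps/\theta)$. We improve it over the whole range of $N$ in which our bound is below $1$, so the computed sequence may oscillate many times.

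\begin{theorem}\label{cheb}
Let $x\in(-1,1)$ be a floating point number. Define $\rho$ in either of the following ways:
\begin{description}
\item[(i)] $\rho=\eps^{2/3}\theta^{1/3}+\eps^{3/2}\theta^{-2}$;
\item[(ii)] $\rho=(\eps/\theta)\bigl(\theta^c+(\eps/\theta^2)^c\bigr)$, provided that $\theta\le\eps^{1/A}$, where $A\ge1$ is an integer and $c>0$ is a suitable constant depending on $A$.
\end{description}
Then
\begin{equation}\label{chebbound}
|\tilde T_N-T_N(x)|\le CN\rho\qquad\mbox{for all } N\le1/\rho .
\end{equation}
The constant $C$ is absolute in case (i) and depends only on $A$ in case (ii).
\end{theorem}

\begin{proof}
By symmetry we may assume that $x=\cos\theta\ge0$. Put $\mu=1-x$ and $F=\mu/\eps\asymp\theta^2/\eps$. Write
\[
\tilde T_{n+1}=2x\tilde T_n-\tilde T_{n-1}+\xi_n,\qquad
\xi_n\lesssim\eps(|\tilde T_n|+|\tilde T_{n-1}|).
\]
Define $a_n\in\mathbb C$ by requiring $\tilde T_j=\Re(a_ne^{ij\theta})$ for $j=n-1$ and $j=n$. Then $a_1=1$ and
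\begin{equation}\label{amp}
a_{n+1}-a_n=-\frac{i\,\xi_ne^{-in\theta}}{\sin\theta},\qquad
\tilde T_N-T_N(x)=\sum_{n=1}^{N-1}\xi_n\frac{\sin(N-n)\theta}{\sin\theta}.
\end{equation}
In particular
\begin{equation}\label{crude}
|a_{n+1}-a_n|\lesssim\frac\eps\theta\,|a_n| .
\end{equation}
As $|\tilde T_N-T_N(x)|\le|a_N-1|$, this proves (\ref{chebbound}) whenever $\rho\gtrsim\eps/\theta$. We may therefore assume that $\theta$ and $1/F$ are smaller than any prescribed constant.

Let $M=\lfloor1/(8\theta)\rfloor$ and consider a block of steps $l\le n<l+M$. Put
\[
E=\max_{l\le n\le l+M}|a_n-a_l|,\qquad X=\max_{l\le k<l+M}\Bigl|\sum_{n=l}^k\xi_n\Bigr| .
\]
We shall show that
\begin{equation}\label{block}
X\lesssim\rho\,|a_l|,\qquad E\lesssim\frac\rho\theta\,|a_l| .
\end{equation}
Scaling by a power of $2$, we may assume that $1\le|a_l|<2$. By (\ref{crude}), $E\lesssim1/F$. The function $S(t)=\Re(a_le^{it\theta})$ satisfies $|\tilde T_n-S(n)|\le E$ for $l-1\le n\le l+M$.

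Put $\beta=E+3\mu$. Call the step $n$ \emph{regular} if there is a binade $\B=\pm[\omega,2\omega]$ with $\omega\ge\beta+\theta$ such that, for all $t\in[n-1,n+1]$, the value $S(t)$ lies in $\B$ at a distance greater than $\beta$ from its endpoints. The regular steps of each binade form $O(1)$ runs of consecutive indices.

If $n$ is not regular, there are two possibilities. The first is that, for some $t\in[n-1,n+1]$, the number $|S(t)|$ is within $\beta$ of a power of two $\omega\in[\beta+\theta,2]$. For each $\omega$ there are $O(1+\sqrt\beta/\theta)$ such steps, and for them $\xi_n\lesssim\eps\omega$. The second is that $|S(t)|\le2(\beta+\theta)$ for some $t\in[n-1,n+1]$. There are $O(1+\beta/\theta)$ such steps, and for them $\xi_n\lesssim\eps$. Hence
\begin{equation}\label{irr}
\sum_{n\ \mathrm{not\ regular}}|\xi_n|\lesssim\eps\Bigl(1+\frac{\sqrt E}\theta\Bigr)\lesssim\eps+\eps^{3/2}\theta^{-2}\lesssim\rho .
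\end{equation}
In case (ii) the last inequality uses $c\le\frac12$.

Now let $n$ be regular, and let $\tau$ be the spacing of its binade $\B$. The numbers $\tilde T_{n-1}$, $\tilde T_n$, $x\tilde T_n$ and $\tilde T_{n+1}$ lie in the interior of $\B$. By (\ref{grid}), $\fl(2x\tilde T_n)=2(\tilde T_n-\tau\nu_n)$, where $\nu_n$ is an integer nearest to $\mu\tilde T_n/\tau$. Subtracting $\tilde T_{n-1}$ gives a multiple of $\tau$ which rounds to an interior point of $\B$. This multiple lies in $\B$, so the subtraction is exact. Thus
\begin{equation}\label{reg}
\xi_n=2(\mu\tilde T_n-\tau\nu_n),\qquad \tilde T_{n+1}-2\tilde T_n+\tilde T_{n-1}=-2\tau\nu_n .
\end{equation}

Let $I$ be a run of regular steps, or part of one. Apply Lemma \ref{sand} to $\phi=\mu S/\tau$, restricted to the interval spanned by $I$, with $\sigma=\mu E/\tau$. We obtain
\[
\Bigl|\sum_{n\in I}\xi_n\Bigr|\le4\mu E|I|+2\tau D(\phi).
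\]
On this interval $|S|\asymp\omega$, so $|\phi''|\asymp F\theta^2$ for every binade. In case (i), (\ref{second}) gives
\[
\tau D(\phi)\lesssim\omega\eps\bigl(\theta^{-1}(F\theta^2)^{1/3}+(F\theta^2)^{-1/2}\bigr)\lesssim\omega\rho .
\]
In case (ii) the function $t\mapsto S(Mt)$ belongs to $\G(A+1,A+2)$, and $F\le\mu/\tau\le\theta^{1-A}\le M^A$. Theorem \ref{disc}(iii) again gives $\tau D(\phi)\lesssim\omega\rho$.

Summing over the binades and using (\ref{irr}), we find that $X\le4\mu ME+C\rho$. On the other hand, partial summation in (\ref{amp}) gives $E\le(1+M\theta)X/\sin\theta$. Since $\mu\le\theta^2/2$ and $M\theta\le\frac18$, we have
\[
\frac{4\mu M(1+M\theta)}{\sin\theta}\le\frac9{32}\cdot\frac\pi2<\frac12 .
\]
This proves (\ref{block}).

If $N\ge M$, we apply (\ref{block}) to $O(N\theta)$ successive blocks and obtain $|a_N-1|\le e^{CN\rho}-1\lesssim N\rho$. If $N<M$, the weights in the sum (\ref{amp}) are positive, monotone and at most $N$. Partial summation and (\ref{block}) with $l=1$ then give (\ref{chebbound}).
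\end{proof}

The bound (i) improves on the classical one when $\eps^{1/2}\ll\theta\ll\eps^{1/4}$. The bound (ii) saves a power of $\eps$ whenever $\theta\asymp\eps^a$ with $0<a<\frac12$. The next theorem shows that the second term in (i) is attained, and finds its constant.

\begin{theorem}\label{formula}
Let $x=\cos\theta=1-k\eps/2$ be the $k$-th floating point number below $1$, and fix $\Theta>0$. If $k\to\infty$ and $k^4\eps\to0$, then, uniformly for $N\theta\le\Theta$,
\[
\tilde T_N-T_N(x)=-k^{-3/2}\Bigl(\kappa\,\bigl(1+2\lfloor N\theta/\pi\rfloor\bigr)\sin N\theta+o(1)\Bigr),
\]
where
\[
\kappa=\frac{(\sqrt2-1)\,\zeta(3/2)}{4\pi}=0.086\ldots
\]
\end{theorem}

\begin{proof}
Let $u=\eps/2$, which is the spacing of $[\frac12,1]$. Then $\mu=ku$ and $\theta^2\sim2ku$, so $k^{3/2}\theta\to0$. Put $\Lambda=u/(\theta\sqrt k)$.

We classify the steps $1\le n<N$ as in the preceding proof, now with $S(t)=\cos t\theta$ and $E=\max_{n\le N}|a_n-1|$. Applying (\ref{block}) to a bounded number of blocks gives
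\[
E\lesssim(\eps/k)^{1/3}+k^{-3/2}\lesssim k^{-3/2}.
\]
By the first inequality in (\ref{irr}), the steps that are not regular contribute $o(\Lambda)$ to $\sum|\xi_n|$.

Let $\chi(w)$ be $w$ minus a nearest integer. By (\ref{reg}), on a run of regular steps we have $\xi_n=2\tau\chi(w_n)$ with $w_n=\mu\tilde T_n/\tau$, and the differences $w_{n+1}-w_n$ are monotone. Moreover
\[
\tilde T_{n+1}-\tilde T_n=-\theta\bigl(\sin n\theta+O(E+\theta)\bigr).
\]

Fix $V\ge1$. For $j=0,1,\ldots$, the $j$-th \emph{window} consists of the indices for which $v_n=\sqrt k\,(n\theta-j\pi)$ satisfies $|v_n|\le V$. Consider a run $I$ of regular steps outside the windows, and let $w(t)$ be the piecewise linear interpolant of the $w_n$. The derivative $w'$ is monotone and of constant sign, and $|w'|\gtrsim\mu\theta V/(\tau\sqrt k)$. The function $\chi(w(t))$ has total variation $O(k)$, which bounds the difference between its sum and its integral. Since $\chi$ has a bounded primitive, the second mean value theorem gives
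\[
\sum_{n\in I}\chi(w_n)\lesssim k+\frac{\tau\sqrt k}{\mu\theta V}.
\]
Multiply by $2\tau$, sum over the spacings $\tau\le u$, and note that $uk=o(\Lambda)$. By partial summation, the steps outside the windows contribute $O(\Lambda/V)+o(\Lambda)$ to $\sum\xi_n\sin(N-n)\theta$.

In the $j$-th window all but $o(1/(\theta\sqrt k))$ steps are regular, with $\tau=u$. For them
\[
w_n=k\tilde T_n=(-1)^j(k-v_n^2/2)+o(1),\qquad \sin(N-n)\theta=(-1)^j\sin N\theta+o(1).
\]
The points $v_n$ have spacing $\theta\sqrt k\to0$, and $k$ is an integer. Passing to a Riemann integral, we see that a complete window with $j\ge1$ contributes
\[
-2\Lambda\sin N\theta\int_{-V}^V\chi(v^2/2)\,dv+o(\Lambda).
\]
The window $j=0$ contributes half of this. If a window contains $N$, then $\sin N\theta=o(1)$ and its contribution is $o(\Lambda)$.

The Fourier series of $\chi$ converges boundedly, and $\int_V^\infty\sin(\pi jv^2)\,dv=O(1/(jV))$. So we may integrate term by term:
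\[
\int_0^\infty\chi(v^2/2)\,dv=\sum_{j\ge1}\frac{(-1)^{j+1}}{\pi j}\int_0^\infty\sin(\pi jv^2)\,dv
=\frac1{\pi\sqrt8}\sum_{j\ge1}\frac{(-1)^{j+1}}{j^{3/2}}=\kappa .
\]
Finally $2\Lambda/\sin\theta\sim k^{-3/2}$. Substituting in (\ref{amp}) and then letting $V\to\infty$ proves the theorem.
\end{proof}

\section{Examples}
The harmonic oscillator, with $y=(\cos t,\sin t)$, satisfies the hypotheses of Theorem \ref{upper}(ii). It also satisfies those of Theorem \ref{lower}(i), with $z=\cos t$, $t_*=0$ and $m=3$. So its largest rounding error for $N\le\eps^{-1/2}$ has the order $\eps^{2/3}$, whichever method of the form (\ref{step}) is used.

For the logistic problem $y'=4y(1-y)$, $y(0)=1/5$, we have
\[
y''=16y(1-y)(1-2y),\qquad y'''=64y(1-y)(1-6y+6y^2).
\]
Both derivatives have zeros in $(0,1)$, all of them simple, and $yy'\ne0$. Hence every part of Corollary \ref{exact} applies. Table 1 compares the proved orders with the traditional ones.

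\begin{center}
{\footnotesize Table 1: Orders of the error for the logistic problem ($N$ admissible).}

\medskip\nopagebreak
\begin{tabular}{|l|c|c|c|}
\hline & Classical bound & Statistical model & Actual \\
\hline Largest $E_N$ for $N\le\eps^{-1/2}$ & $\eps^{1/2}$ & $\eps^{3/4}$ & $\eps^{2/3}$ \\
\hline $E_N$ for $N\ge\eps^{-5/9}$ & $N\eps$ & $N^{1/2}\eps$ & $(N\eps)^{3/2}$ \\
\hline Best total error of Euler's method & $\eps^{1/2}$ & $\eps^{2/3}$ & $\eps^{3/5}$ \\
\hline
\end{tabular}
\end{center}

Some hypothesis on the solution is necessary. For $y'=1/3$, $y(0)=1$, and admissible $N$ equal to a power of $2$, every step makes the same error $\pm\eps/3$. Then $E_N=N\eps/3$.

If no third derivative vanishes, Theorem \ref{upper} still applies, but we have not found the exact order of the error. That question contains a classical problem of number theory. Apply Euler's method to
\[
y'=\frac a{1+t}+\frac{N\eps}2,\qquad y(0)=1,\qquad \frac14\le a\le\frac12,
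\]
with exact increments and with ties rounded upwards. For small $N\eps$ the computed values stay in $[1,2]$, and with $X=a/\eps$ formula (\ref{grid}) gives
\[
\tilde y_n-y_n=-\eps\sum_{N\le j<N+n}\psi(X/j).
\]
The remainder in Dirichlet's divisor problem is $\Delta(X)=-2\sum_{j\le\sqrt X}\psi(X/j)+O(1)$ (see \cite{huxley}). So a bound $E_N\lesssim\eps^{1-\alpha}$, uniform in $a$ and in $N\le\eps^{-1/2}$, implies $\Delta(X)=O(X^\alpha\log X)$. In particular, a proof of the statistical prediction $\eps^{3/4-o(1)}$ for this family would prove the conjectured bound $\Delta(X)=O(X^{1/4+o(1)})$.

Finally, Theorem \ref{cheb} gives no improvement at a fixed point $x\in(-1,1)$. Our method requires the earlier errors to shift the number being rounded by only a small fraction of the spacing over a block of many steps. For Algorithm II we have established this only when $\theta$ is small, and the size of the actual error elsewhere in the interval is left open.

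\begin{thebibliography}{99}
\bibitem{barad} M.~F. Barad, A wider state, not wider arithmetic, for single-precision time integration, arXiv:2611.05365 (2026).
\bibitem{brouwer} D. Brouwer, On the accumulation of errors in numerical integration, Astron. J. 46 (1937), 149--153.
\bibitem{cdv} Y. Colin de Verdi\`ere, Nombre de points entiers dans une famille homoth\'etique de domaines de $\mathbb R^n$, Ann. Sci. \'Ecole Norm. Sup. (4) 10 (1977), 559--575.
\bibitem{hnw} E. Hairer, S.~P. N{\o}rsett, G. Wanner, Solving Ordinary Differential Equations I, 2nd ed., Springer, 1993.
\bibitem{henrici} P. Henrici, Discrete Variable Methods in Ordinary Differential Equations, Wiley, 1962.
\bibitem{hm} N.~J. Higham, T. Mary, A new approach to probabilistic rounding error analysis, SIAM J. Sci. Comput. 41 (2019), A2815--A2835.
\bibitem{hs} T. Hrycak, S. Schmutzhard, Evaluation of Chebyshev polynomials by a three-term recurrence in floating-point arithmetic, BIT 58 (2018), 317--330.
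\bibitem{huskey} H.~D. Huskey, On the precision of a certain procedure of numerical integration (with an appendix by D.~R. Hartree), J. Res. Nat. Bur. Standards 42 (1949), 57--62.
\bibitem{huxley} M.~N. Huxley, Area, Lattice Points, and Exponential Sums, Oxford University Press, 1996.
\bibitem{kn} L. Kuipers, H. Niederreiter, Uniform Distribution of Sequences, Wiley, 1974.
\bibitem{ssp} Alicja Smoktunowicz, Agata Smoktunowicz, E. Pawelec, On the accuracy and stability of algorithms most commonly used in the evaluation of Chebyshev polynomials of the first kind, arXiv:1312.5677 (2013).
\bibitem{titch} E.~C. Titchmarsh, The Theory of the Riemann Zeta-Function, 2nd ed., Oxford University Press, 1986.
\bibitem{vlad} I.~G. Vladimirov, Quantized linear systems on integer lattices: a frequency-based approach, arXiv:1501.04237 (2015).
\end{thebibliography}

\end{document}
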